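# *k*NN local linear estimation of a conditional distribution function from mixing functional data: a counterexample and a short proof of the corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider identically distributed, strongly mixing pairs $(X_i,Y_i)$, with $X_i$ in a Hilbert space and $Y_i$ real. Almanjahie, Chikr Elmezouar, Laksaci and Rachdi (2018) announced an almost complete convergence rate for the *k*NN local linear estimate of the conditional distribution function. We show (i) that their statement is false under its printed assumptions, even for independent data, (ii) that these assumptions do give a bound involving a design factor and a truncation error, and (iii) that the announced rate holds under two further conditions, neither of which can be deleted. One concerns the basis. The other concerns the local design and limits the truncation dimension. The proof of (ii) and (iii) rests on a single dimension-free lemma.

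## 1. Introduction

Local smoothing is a standard tool of Functional Data Analysis (FDA); see [9]. The local linear method aims at a smaller bias than the local constant one. Baíllo and Grané [2] defined a local linear estimate (LLE) for a Hilbert-valued regressor by projecting it on $J$ basis vectors. Ferraty and Nagy [8] questioned the rigor of the asymptotics in [2]. For independent data and a deterministic bandwidth, they bounded the conditional bias and variance under an eigenvalue condition on the local design. A different LLE, with a single slope, is due to Barrientos-Marin, Ferraty and Vieu [3]; see [12] for its behavior under mixing.

For the conditional distribution function (CDF), Almanjahie, Chikr Elmezouar, Laksaci and Rachdi [1] combined the estimate of [2] with a $k$ nearest neighbors (*k*NN) bandwidth. Their Theorem 1 asserts, for $\alpha$-mixing data, the almost complete (a.co.) rate
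$$J^{-1}+\phi^{-1}(k/n)^2+\sqrt{\ln n/k},$$
where $\phi$ is the small ball probability. Only a sketch of proof is printed. It appeals to the methods of [2], [4] and [11] and to the Fuk–Nagaev inequality. We know of no complete published proof.

**That theorem is false as printed, so we prove a corrected version.** It assumes only that the design matrix is nonsingular, and this allows the estimate to be unbounded in probability. Moreover, no assumption ties the truncation error to $J^{-1}$. Theorem 1(i) below gives a valid bound under the assumptions of [1]. Theorem 1(ii) recovers the announced rate after adding one condition for each of the two defects. The estimate and the conditions on the mixing coefficients, the kernel and $k$ are unchanged.

The proof is short because it treats vectors and matrices as a whole. One lemma, uniform in the bandwidth and free of the dimension, locates the *k*NN radius, bounds the noise and controls the design matrix. No entrywise expansion of that matrix, *k*NN comparison lemma, coupling or Fuk–Nagaev inequality is needed.

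The ingredients have known origins. The least squares decomposition is that of [2] and [8]. Uniformity in the bandwidth is used for functional *k*NN estimates in [10]. The approximation of block sums by a martingale follows Dedecker and Merlevède [5,6], and the covariance sum is split as in Masry [11]. We use two classical inequalities without proof, from [7] and [13], and state both below.

Section 2 recalls the estimate, Section 3 proves the corrected theorem, and Section 4 gives the counterexamples.

## 2. The model and the estimate

Let $\mathcal F$ be a Hilbert space with orthonormal basis $(v_j)_{j\ge1}$. The pairs $(X_i,Y_i)\in\mathcal F\times\mathbb R$ are identically distributed, with strong mixing coefficients $\alpha(\cdot)$. Fix $(y,x)$ and put
$$F(y,z)=\mathbb P(Y_1\le y\mid X_1=z),\qquad D_i=\|X_i-x\|,\qquad \phi(t)=\mathbb P(D_1<t).$$
The model of [1] is that, as $u\to0$,
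$$F(y,x+u)=F(y,x)+b(u)+\rho(u,u)+o(\|u\|^2),\tag{1}$$
with $b$ linear and $\rho$ bilinear and continuous. Since $F$ is bounded, $b$ is continuous too.

Let $J=J_n\ge1$ and $k=k_n$ be deterministic integers, with $k/n\to0$ as is implicit in [1]. Let $h_k$ be the $k$th smallest of $D_1,\dots,D_n$, and let $K\ge0$ be a kernel. Write $c_{ij}=\langle X_i-x,v_j\rangle$ and $K_i=K(D_i/h_k)$. Let $Q$ be the matrix with rows $(1,c_{i1},\dots,c_{iJ})$, let $\mathbf K=\operatorname{diag}(K_i)$, and let $\mathbf Y=(\mathbb 1_{\{Y_i\le y\}})_{i\le n}$. The LLE of the CDF is
$$\widehat F(y,x)=e_1'(Q'\mathbf KQ)^{-1}Q'\mathbf K\mathbf Y,$$
where $e_1$ is the first canonical vector of $\mathbb R^{J+1}$.

We use the abbreviations
$$\delta=\sqrt{\frac{\ln n}{k}},\qquad r_-=\phi^{-1}\Big(\frac{k}{2n}\Big),\qquad r=\phi^{-1}\Big(\frac{2k}{n}\Big).$$
Rescaling the last $J$ columns of $Q$ does not change $\widehat F$. Choose any deterministic $s_1,\dots,s_J>0$, possibly depending on $n$, such that
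$$Z_i=(1,c_{i1}/s_1,\dots,c_{iJ}/s_J)'\quad\text{satisfies}\quad\|Z_i\|^2\le2\ \text{ a.s. on }\{D_i\le r\}.$$
The choice $s_j=r$ is always possible. Define
$$\widehat G(h)=\frac1k\sum_{i=1}^nK(D_i/h)Z_iZ_i',\qquad G(h)=\mathbb E\,\widehat G(h),\qquad \Lambda_n=\|\widehat G(h_k)^{-1}e_1\|.$$
We call $\Lambda_n$ the design factor. If $Q'\mathbf KQ$ is singular, we set $\Lambda_n=\infty$ and $\widehat F=0$. Finally, the truncation error is
$$\tau_n=\operatorname{ess\,sup}\,|\Delta_1|\mathbb 1_{\{D_1\le r\}},\qquad\text{where }\Delta_i=\sum_{j>J}c_{ij}\,b(v_j).$$

## 3. Asymptotic behavior of the estimate $\widehat F(y,x)$

A property indexed by $n$ holds *a.co.* if the probabilities of its failure are summable. We write $T_n=O_{a.co.}(u_n)$ if $|T_n|\le Cu_n$ a.co. for some $C$. The letters $C,c$ denote positive constants that do not depend on $n$ or $J$, and $n$ is taken large.

Here are the assumptions of [1], with their original numbers:

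$$\sum_l l^a\alpha(l)<\infty\quad\text{for some }a>2;\tag{2}$$

$$\phi\text{ is positive on }(0,\infty)\text{ and invertible};\tag{3}$$

$$0<\sup_{i\ne j}\mathbb P(D_i<t,\ D_j<t)\le C\phi(t)^{a/(a-1)};\tag{4}$$

$$\lim_{t\to0}\frac{\phi(\gamma t)}{\phi(t)}<1<\lim_{t\to0}\frac{\phi(\gamma't)}{\phi(t)}\quad\text{for some }0<\gamma<1<\gamma';\tag{5}$$

$$K=0\text{ outside }[0,1],\text{ and on }[0,1]\text{ it is differentiable with }-C<K'<-c;\tag{6}$$

$$a>4\quad\text{and}\quad k\ge c\,n^{4/(a+1)+\eta}\quad\text{for some }\eta>0.\tag{7}$$

As usual, (3) is understood to mean that $\phi$ is continuous and strictly increasing near $0$, with $\phi(0)=0$, so that $\phi^{-1}$ is defined near $0$.

The two additional conditions are
$$\tau_n=O(J^{-1}+r^2)\tag{8}$$
and, for all large $n$ and all $h\in[r_-,r]$,
$$G(h)\text{ is invertible},\qquad\|G(h)^{-1}e_1\|\le C,\qquad\|G(h)^{-1}\|\le\kappa/\delta.\tag{9}$$
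The last norm is the operator norm. The constant $\kappa>0$ is fixed in the proof and depends only on $K$, $a$ and the constants in (2) and (4). In particular, a bound $o(1/\delta)$ suffices.

**Remark 3.1.** We have $\tau_n\le r\big(\sum_{j>J}b(v_j)^2\big)^{1/2}$, which is the form of the truncation bias in [8]. Hence (8) holds if $\sum_{j>J}b(v_j)^2=O(J^{-1})$. Condition (9) plays the role of the eigenvalue condition in [8], and the matrix $G(h)$ depends on the data only through the law of $X_1$. Since $\operatorname{tr}G(h)\le4K(0)$, condition (9) forces $J=O(\sqrt{k/\ln n})$. Part (i) below has no such restriction.

**Theorem 1.** *Assume (1)–(7) and $k/n\to0$.*

*(i) For every sequence $J$, we have a.co.*
$$|\widehat F(y,x)-F(y,x)|\le C\Lambda_n\left(\tau_n+\phi^{-1}\Big(\frac kn\Big)^2+\sqrt{\frac{\ln n}{k}}\right).$$

*(ii) If (9) holds, then $\Lambda_n=O_{a.co.}(1)$. If both (8) and (9) hold, then*
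$$|\widehat F(y,x)-F(y,x)|=O(J^{-1})+O\left(\phi^{-1}\Big(\frac kn\Big)^2\right)+O_{a.co.}\left(\sqrt{\frac{\ln n}{k}}\right).\tag{10}$$

**Remark 3.2.** Conditions (8) and (9) can hold with $J$ so large that the first term of (10) is absorbed by the last. Take $x=0$ and $X_1=R\sum_j2^{-j/2}\sigma_jv_j$, where $R$ is standard exponential, the $\sigma_j$ are symmetric signs, and all are independent. Then $\phi(t)=1-e^{-t}$ and $\tau_n\le\|b\|r2^{-J/2}$, so (8) holds.

With $s_j=r\sqrt J\,2^{-j/2}$, the matrix $G(h)$ is diagonal. For $h\in[r_-,r]$, restrict the expectations to the event $h/4\le R\le h/2$. It has probability at least $ck/n$, and on it $K(R/h)\ge K(1/2)>0$. So the first diagonal entry is at least $c$, and the others are at least $c/J$. Thus (9) holds for all $J$ up to a small constant times $\sqrt{k/\ln n}$.

### Two classical inequalities

In both, the vectors lie in a Euclidean space and the constants do not depend on its dimension.

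**(A)** (Dehling and Philipp [7, Lemma 2.2].) If $V_1,V_2$ are bounded and measurable with respect to $\sigma$-fields $\mathcal A_1,\mathcal A_2$, then, with $C$ absolute,
$$|\mathbb E\langle V_1,V_2\rangle-\langle\mathbb EV_1,\mathbb EV_2\rangle|\le C\alpha(\mathcal A_1,\mathcal A_2)\|V_1\|_\infty\|V_2\|_\infty.$$
Taking for $V_1$ the direction of $\mathbb E(V_2\mid\mathcal A_1)-\mathbb EV_2$ gives
$$\mathbb E\|\mathbb E(V_2\mid\mathcal A_1)-\mathbb EV_2\|\le C\alpha(\mathcal A_1,\mathcal A_2)\|V_2\|_\infty.\tag{11}$$

**(B)** (Pinelis [13, Theorem 3.1].) If $d_1,\dots,d_L$ are martingale differences with $\|d_j\|\le M$, and $\mathbb E_{j-1}$ denotes conditioning on the past, then for $t,v>0$,
$$\mathbb P\Big(\Big\|\sum_jd_j\Big\|\ge t,\ \sum_j\mathbb E_{j-1}\|d_j\|^2\le v\Big)\le2\exp\Big(-\frac tM+\frac v{M^2}\Big).$$
This is the cited theorem with $\lambda=1/M$ and the bound $e^u-1-u\le u^2$ on $[0,1]$. It is applied to the martingale stopped just before the sum of conditional variances exceeds $v$.

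### The lemma

**Lemma 1.** *Assume (2)–(4), (6), (7) and $k/n\to0$. Let $g_i=g(X_i,Y_i)$, where $g$ is a measurable map into a Euclidean space; both the map and the space may depend on $n$. Suppose that $\|g_i\|\le1$ a.s. on $\{D_i\le r\}$. Then, for $W=\mathbb 1_{[0,1]}$ and for $W=K$, we have a.co.*
$$\sup_{0<h\le r}\Big\|\frac1k\sum_{i=1}^n\Big(W(D_i/h)g_i-\mathbb E[W(D_i/h)g_i]\Big)\Big\|\le C_*\delta,$$
*where $C_*$ depends only on $K$, $a$ and the constants in (2) and (4).*

**Proof.** We may suppose that $g_i=0$ when $D_i>r$. Put $\xi_i=g_i-\mathbb Eg_i$, $p=2k/n$ and $q=\lceil1/\delta\rceil$. Then $q\le2/\delta$ and $q\le n$. As $\alpha$ is nonincreasing, (2) gives $\alpha(l)\le Cl^{-a-1}$.

*Step 1: a single sum.* We show that
$$\mathbb P\Big(\Big\|\sum_{i=1}^n\xi_i\Big\|>C_0k\delta\Big)\le C(n^{-3}+n\delta^{a+2}),\tag{12}$$
with constants that do not depend on $g$.

We have $\mathbb E\|\xi_i\|^2\le p$. For $i\ne j$, (4), (A) and $p^2\le p^{a/(a-1)}$ give
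$$|\mathbb E\langle\xi_i,\xi_j\rangle|\le C\min\big(p^{a/(a-1)},|i-j|^{-a}\big).$$
Since $\int_0^\infty\min(p^{a/(a-1)},t^{-a})\,dt=ap/(a-1)$, it follows that $\sum_j|\mathbb E\langle\xi_i,\xi_j\rangle|\le Cp$ for each $i$.

Cut $\{1,\dots,n\}$ into consecutive blocks of length $q$, the last possibly shorter. Let $U_1,\dots,U_L$ be the sums of the $\xi_i$ over the odd-numbered blocks, and let $\mathbb E_{j-1}$ denote conditioning on $U_1,\dots,U_{j-1}$. Then $Lq\le2n$, $\|U_j\|\le2q$ and $\sum_j\mathbb E\|U_j\|^2\le C_1k$. Applying (11) to $U_j$ and to $\|U_j\|^2$ gives
$$\mathbb E\sum_j\|\mathbb E_{j-1}U_j\|\le Cn\alpha(q),\qquad\mathbb E\sum_j\big|\mathbb E_{j-1}\|U_j\|^2-\mathbb E\|U_j\|^2\big|\le Cnq\alpha(q).$$
By Markov's inequality, the bounds
$$\sum_j\|\mathbb E_{j-1}U_j\|\le k\delta,\qquad\sum_j\mathbb E_{j-1}\|U_j\|^2\le(C_1+1)k$$
hold outside an event of probability at most $Cn\alpha(q)/(k\delta)\le Cn\delta^{a+2}$. Here we used $k\delta^2=\ln n\ge1$.

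The martingale differences $d_j=U_j-\mathbb E_{j-1}U_j$ satisfy $\|d_j\|\le8/\delta$ and $\mathbb E_{j-1}\|d_j\|^2\le\mathbb E_{j-1}\|U_j\|^2$. Apply (B) with $M=8/\delta$, $t=Ak\delta$ and $v=(C_1+1)k$. Its right side is $2n^{-A/8+(C_1+1)/64}$, which is at most $2n^{-3}$ for a large constant $A$. The same argument applies to the even-numbered blocks. This proves (12), with $C_0=2A+2$.

*Step 2: all bandwidths.* Put $t_l=\phi^{-1}(lp/q)$ for $0\le l\le q$. Apply (12) to the $2q$ sequences
$$g_i\mathbb 1_{\{D_i\le t_l\}}\quad\text{and}\quad\mathbb 1_{\{t_{l-1}<D_i\le t_l\}},\qquad1\le l\le q.$$
By (7), the total probability of failure is at most
$$C(n^{-2}+n\delta^{a+1})\le C\big(n^{-2}+n^{-1-\eta(a+1)/2}(\ln n)^{(a+1)/2}\big),$$
which is summable.

Let $S(t)$ be the centered sum of the $g_i\mathbb 1_{\{D_i\le t\}}$. For $t\in(t_{l-1},t_l]$, the norm of $S(t)-S(t_l)$ is at most the number of $D_i$ in $(t_{l-1},t_l]$ plus the expectation of that number. This expectation is $np/q\le2k\delta$. Hence, a.co.,
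$$\sup_{0<t\le r}\|S(t)\|\le(2C_0+4)k\delta.$$
This settles the case $W=\mathbb 1_{[0,1]}$. For $W=K$, the centered sum equals $K(1)S(h)-\int_0^1K'(s)S(sh)\,ds$. Its norm is at most $K(0)\sup_{0<t\le r}\|S(t)\|$. □

### Proof of Theorem 1

We apply Lemma 1 three times.

*The radius.* Take $g_i=1$ and $W=\mathbb 1_{[0,1]}$. The counts $N(t)=\#\{i\le n:D_i\le t\}$ have means $k/2$ at $r_-$ and $2k$ at $r$. Since $\delta\to0$, we have a.co.
$$N(r_-)<k\le N(r)\le3k,\qquad\text{and so}\qquad r_-<h_k\le r.$$
By (5), there is a fixed integer $m$ such that $\phi(\gamma^mt)\le\phi(t)/2$ for small $t$. Therefore $r\le\gamma^{-m}\phi^{-1}(k/n)$.

*The error.* Put $\varepsilon_i=\mathbb 1_{\{Y_i\le y\}}-F(y,X_i)$ and $\beta=(F(y,x),s_1b(v_1),\dots,s_Jb(v_J))'$. By (1),
$$\mathbb 1_{\{Y_i\le y\}}=Z_i'\beta+T_i+\varepsilon_i,\qquad\text{with }|T_i|\le\tau_n+Cr^2\text{ a.s. on }\{D_i\le r\}.$$
Least squares reproduces the linear part exactly, so whenever $\Lambda_n<\infty$,
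$$\widehat F(y,x)-F(y,x)=\Big\langle\widehat G(h_k)^{-1}e_1,\ \frac1k\sum_{i=1}^nK_iZ_i(T_i+\varepsilon_i)\Big\rangle.\tag{13}$$
By the first part of the proof, a.co. at most $3k$ of the $K_i$ are nonzero, and all of these have $D_i\le r$. Thus $\|k^{-1}\sum K_iZ_iT_i\|\le C(\tau_n+r^2)$ a.co. Since $\mathbb E(\varepsilon_i\mid X_i)=0$, Lemma 1 with $g_i=Z_i\varepsilon_i/2$ gives $\|k^{-1}\sum K_iZ_i\varepsilon_i\|\le2C_*\delta$ a.co. The Cauchy–Schwarz inequality in (13) proves (i).

*The design.* Take $g_i=Z_iZ_i'/2$ with the Frobenius norm, which dominates the operator norm. Write $\widehat G$ and $G$ for the values of the two matrix functions at $h=h_k$. Lemma 1 gives $\|\widehat G-G\|\le2C_*\delta$ a.co.

Set $\kappa=1/(4C_*)$. Under (9), the matrix $H=G^{-1}(\widehat G-G)$ has norm at most $1/2$ a.co. Then $\widehat G=G(I+H)$ is invertible, and
$$\Lambda_n=\|(I+H)^{-1}G^{-1}e_1\|\le2\|G^{-1}e_1\|\le C.$$
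Together with (i) and (8), this proves (ii). □

## 4. Failure of the rate without the additional conditions

In both examples $\mathcal F$ is infinite-dimensional, $x=0$, $y=0$, the pairs are i.i.d., and $R_i=\|X_i\|$ is standard exponential. Thus $\phi(t)=1-e^{-t}$, and (2)–(5) hold for every $a>4$. The kernel is any $K\ge0$ satisfying (6); it is positive on $[0,1)$.

The first example disproves [1, Theorem 1], however slowly $J$ grows. It also shows that (9) cannot be deleted.

**Proposition 1.** *Let $k$ satisfy (7) and $k/n\to0$. There is an i.i.d. model satisfying (1)–(8) with the following property. For every sequence $1\le J\le k-2$, the matrix $Q'\mathbf KQ$ is a.s. nonsingular, and*
$$\mathbb P\big(|\widehat F(0,0)-F(0,0)|\ge n/2\big)\ge1/4\quad\text{for infinitely many }n.$$

**Proof.** We make the first coordinate of $X$ almost constant among the neighbors of $0$.

*Construction.* The radius $h_k$ depends only on the $R_i$ and tends to $0$ in probability. Also $\mathbb P(\min_{i\le n}R_i\le n^{-2})\le1/n$. Starting from $u_0=\infty$, we can therefore choose $n_1<n_2<\cdots$ such that, with $u_m=n_m^{-2}$ and sample size $n=n_m$, the event
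$$A_m=\Big\{u_m<\min_{i\le n}R_i,\quad h_k\le u_{m-1}\Big\}$$
has probability at least $1/2$. Define
$$\psi(t)=u_m(1-u_me^{-t})\qquad\text{for }u_m<t\le u_{m-1},$$
so that $0<\psi(t)<t$.

Let $V=\sum_{j\ge2}2^{-j}\zeta_jv_j$, where the $\zeta_j$ are uniform on $[1,2]$ and independent of each other and of $R$. Put
$$X=\psi(R)\,v_1+\sqrt{R^2-\psi(R)^2}\;\frac V{\|V\|}.$$
Let $Y$ be standard normal and independent of $X$. Then $\|X\|=R$ and $F(0,\cdot)=1/2$. So (1) and (8) hold, with $b=0$ and $\rho=0$.

*Nonsingularity.* Every nontrivial combination $\sum_{j\le J}\lambda_j\langle X,v_j\rangle$ has an atomless law. If only $\lambda_1$ is nonzero, this holds because $\psi$ is strictly increasing on each of its intervals. Otherwise, condition on $R,\zeta_2,\dots,\zeta_J$. Then $\sum_{2\le j\le J}\lambda_j2^{-j}\zeta_j$ is a.s. nonzero, while $\|V\|$ remains atomless.

Each row of $Q$ therefore avoids any fixed proper subspace a.s. By independence, any $J+1$ rows are a.s. linearly independent. At least $k-1\ge J+1$ of the $K_i$ are a.s. positive, so $Q'\mathbf KQ$ is a.s. positive definite.

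*Divergence.* The weights $w'=e_1'(Q'\mathbf KQ)^{-1}Q'\mathbf K$ satisfy $w'Q=e_1'$. In particular,
$$\sum_iw_i=1,\qquad\sum_iw_i\psi(R_i)=0.$$
Take $n=n_m$. On $A_m$, every $i$ with $w_i\ne0$ has $u_m<R_i\le u_{m-1}$. The two identities then give $u_m\sum_iw_ie^{-R_i}=1$. Hence $\sum_i|w_i|\ge n^2$, and some $|w_i|$ is at least $n$.

Given the $X_i$, the indicators in $\widehat F(0,0)=\sum_iw_i\mathbb 1_{\{Y_i\le0\}}$ are independent fair coins. Flipping the one with the largest $|w_i|$ changes $\widehat F(0,0)$ by at least $n$. So on $A_m$ we have $|\widehat F(0,0)-1/2|\ge n/2$ with conditional probability at least $1/2$. □

The second example shows that (8) cannot be deleted either.

**Proposition 2.** *There are an i.i.d. model and sequences $k,J\to\infty$, with $k/n\to0$, that satisfy (1)–(7) and (9), for which the rate in (10) is of order $n^{-1/5}$, whereas a.co.*
$$\widehat F(0,0)-F(0,0)\ge c\,n^{-1/10}/\ln n.$$

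**Proof.** Take $a=5$, $k=\lceil n^{9/10}\rceil$ and $J=\lceil r^{-2}\rceil-1$. Then (7) holds, $r\asymp n^{-1/10}$ and $J\asymp n^{1/5}$. The rate in (10) is of order $n^{-1/5}$.

Put $m(t)=\max(1,\lceil\log_2(1/t)\rceil)$. According to an independent fair coin, let $X$ be either the variable of Remark 3.2 or $R\,v_{4^{m(R)}}$. Define
$$b(z)=\sum_{m\ge1}\frac{\langle z,v_{4^m}\rangle}{3m},\qquad\pi(z)=\frac12+\frac{b(z)}{\max(1,\|z\|)}.$$
Since $\|b\|<1/2$, we have $0<\pi<1$. Fix a continuous density $f$ supported in $[1,2]$. Given $X=z$, let $Y$ have density $\pi(z)f(-\,\cdot)+(1-\pi(z))f$. Then $F(0,z)=1/2+b(z)$ on the unit ball. So (1) holds, and $T_i=\Delta_i$ when $R_i\le r$.

Use the scales $s_j$ of Remark 3.2. On $\{R\le r\}$ we have $4^{m(R)}\ge r^{-2}>J$, so the second outcome of the coin gives $Z=e_1$. Thus $G(h)$ is the matrix of that remark with its last $J$ diagonal entries halved. As $J\delta\to0$, condition (9) holds, and $\Lambda_n=O_{a.co.}(1)$.

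Under the first outcome and given $R$, the variable $\Delta$ is centered and independent of $Z$. Under the second, $\Delta=R/(3m(R))$ when $R\le r$. Hence, on $\{R\le r\}$,
$$\mathbb E[Z(\Delta+\varepsilon)\mid R]=\frac R{6m(R)}\,e_1.$$
Apply Lemma 1 with $g_i=Z_i(\Delta_i+\varepsilon_i)/3$. The second vector in (13) is a.co. within $3C_*\delta$ of $\mu(h_k)e_1$, where
$$\mu(h)=\frac nk\,\mathbb E\Big[K(R/h)\frac R{6m(R)}\Big]\ge\frac{c\,r}{\ln n}\qquad(r_-\le h\le r).$$
The lower bound follows by restricting to $h/4\le R\le h/2$.

Finally, the Cauchy–Schwarz inequality gives $e_1'\widehat G^{-1}e_1\ge1/(e_1'\widehat Ge_1)\ge1/K(0)$. So (13) is a.co. at least $c\,r/\ln n-C\delta$. Since $\delta=o(r/\ln n)$, the claim follows. □
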